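# A SHORT PROOF OF THE EQUIVALENCE OF Γ-MINIMAX AND RESTRICTED-RISK BAYES ESTIMATION OF POISSON MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Bose showed that, within a class of minimax shrinkage estimators of $p$ Poisson means, a rule is Γ-minimax for an $\varepsilon$-contamination class of priors exactly when it is restricted-risk Bayes for the base prior. A short proof is given, based on writing the exponential prior as a mixture of uniform distributions on simplices. The proof requires no expansion of the risk of a shrinkage estimator, uses a weaker assumption on the contaminations, and applies to every class of minimax estimators.

Separately, the explicit rules for point, conjugate, log-concave and mixture priors are obtained from a single formula.

## 1. Introduction

Suppose we observe a vector $X=(X_1,\ldots,X_p)$, $p\ge2$, of independent Poisson counts. The mean vector $\theta\in\Theta=(0,\infty)^p$ is to be estimated with loss

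$$L(\theta,a)=\sum_{i=1}^p\frac{(\theta_i-a_i)^2}{\theta_i}.\tag{1.1}$$

Write $R(\theta,\delta)$ for the risk of an estimator $\delta$ and $r(\pi,\delta)$ for its average under a prior $\pi$. Put $S=\sum\theta_i$, $Z=\sum X_i$ and $c=2(p-1)$. The estimator $X$ has constant risk $p$, so every minimax estimator has risk at most $p$. A familiar class of minimax estimators is

$$\mathcal D=\Big\{\delta(X)=\Big(1-\frac{\phi(Z)}{Z+p-1}\Big)X:\ 0\le\phi\le c,\ \phi\text{ non-decreasing}\Big\};\tag{1.2}$$

see Clevenson and Zidek (1975), Tsui and Press (1982), or (3.2) below.

Given a prior $\pi_0$, a rule is *restricted-risk Bayes* in a class of minimax estimators if it minimizes $r(\pi_0,\delta)$ over the class. It is *Γ-minimax* in the class if it minimizes $\sup_{\pi\in\Gamma}r(\pi,\delta)$, where

$$\Gamma=\{(1-\varepsilon)\pi_0+\varepsilon q:\ q\in\mathcal L\},\tag{1.3}$$

$0<\varepsilon<1$, and $\mathcal L$ is a family of probability distributions on $\Theta$. The link between risk restrictions and contaminated priors goes back to Hodges and Lehmann (1952). See Berger and Berliner (1986) for choices of $\mathcal L$, and Koenker and Gu (2026) for recent work on the normal case.

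Let $Q_{K,M}$ be the uniform distribution on $\{\theta\in\Theta:K\le S\le K+M\}$. The main theorem of DasGupta and Bose (1987, Theorem 1) says that the two criteria select the same rules in $\mathcal D$, provided every $Q_{K,M}$ is a weak limit of members of $\mathcal L$. Theirs is the only proof we know of. It rests on a lemma that $R(\theta,\delta)\to p$ as $S\to\infty$, which is approached by expanding the risk, conditioning on $Z$, and bounding inverse Poisson moments. The contamination is then moved out to where the risk is near $p$. The lemma can also be read off the exact risk formula for $\mathcal D$ (see Stoltenberg and Hjort (2019), Section 3.2). Either route needs the special form (1.2), and DasGupta and Bose point out that the lemma may fail for other minimax estimators.

Our proof dispenses with that lemma. A bound on the Bayes risk under all the $Q_{0,M}$ passes to their mixtures. These include the exponential priors, under which no estimator does much better than $p$ when the rate is small. Both ingredients are classical. Exponential priors give the usual proof that $X$ is minimax; see, for example, Stoltenberg and Hjort (2019, Section 3.1). Writing a decreasing density as a mixture of uniforms is the device of Khintchine (1938), used for unimodal contaminations by Sivaganesan and Berger (1989). What we add is the observation that together they prove the equivalence, and prove it for all minimax estimators.

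Section 2 contains the whole proof. Section 3 is a supplement on the class $\mathcal D$. It checks minimaxity, covers a variant of the theorem that DasGupta and Bose state as a remark, and derives the explicit rules.

## 2. Derivation of the equivalence

We first recall the standard conjugate calculation. For $\lambda>0$, let $\xi_\lambda$ be the prior with density $\lambda^pe^{-\lambda S}$.

**Lemma 1.** For every estimator $\delta$, $\ r(\xi_\lambda,\delta)\ge p/(1+\lambda)$.

**Proof:** Given $X=x$, $\theta_i$ is Gamma with shape $x_i+1$ and rate $b=1+\lambda$. If $x_i\ge1$, the posterior mean of $(\theta_i-a)^2/\theta_i$ is

$$\frac{x_i+1}{b}-2a+\frac{a^2b}{x_i}=\frac1b+\frac{(ab-x_i)^2}{bx_i}\ge\frac1b .$$

If $x_i=0$, it is $1/b$ for $a=0$ and infinite otherwise. Sum over $i$ and average over $X$. ∎

We also use the portmanteau theorem in the following form: if $Q_n\to Q$ weakly and $F\ge0$ is lower semicontinuous, then $\int F\,dQ\le\liminf\int F\,dQ_n$ (van der Vaart and Wellner (1996), Theorem 1.3.4).

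**Theorem 1.** Suppose that for every $M>0$, $Q_{0,M}$ is a weak limit of members of $\mathcal L$. Then every estimator $\delta$ with risk at most $p$ satisfies

$$\sup_{\pi\in\Gamma}r(\pi,\delta)=(1-\varepsilon)\,r(\pi_0,\delta)+\varepsilon p.\tag{2.1}$$

Consequently, in $\mathcal D$ or in any other class of minimax estimators, a rule is Γ-minimax if and only if it is restricted-risk Bayes for $\pi_0$.

**Proof:** Let $s=\sup_{q\in\mathcal L}r(q,\delta)\le p$. The left side of (2.1) equals $(1-\varepsilon)r(\pi_0,\delta)+\varepsilon s$, so we must show that $s\ge p$.

The risk $R(\theta,\delta)=\sum_xL(\theta,\delta(x))P_\theta(X=x)$ is a sum of non-negative continuous functions, hence lower semicontinuous. The portmanteau theorem gives $r(Q_{0,M},\delta)\le s$, that is,

$$\int_{S\le M}\{R(\theta,\delta)-s\}\,d\theta\le0\qquad\text{for all }M>0.\tag{2.2}$$

Multiply by $\lambda e^{-\lambda M}$ and integrate over $M>0$. Since $R-s$ is bounded, Fubini's theorem gives

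$$\int_\Theta\{R(\theta,\delta)-s\}\,e^{-\lambda S}\,d\theta\le0 .$$

Thus $s\ge r(\xi_\lambda,\delta)\ge p/(1+\lambda)$, and letting $\lambda\to0$ proves (2.1). As $\varepsilon<1$, the two criteria have the same minimizers. ∎

**Remark 1.** Theorem 1 contains the theorem of DasGupta and Bose, and uses only the case $K=0$ of their hypothesis. It also covers estimators for which their lemma is false. For example, take $p=3$, estimate $\theta_3$ by $X_3$, and estimate $(\theta_1,\theta_2)$ by the two-dimensional rule (1.2) with $\phi\equiv1$. By (3.2) this rule is minimax, while its risk at $(1,1,t)$ is a constant less than $3$ for all $t$.

**Remark 2.** If only $\mathcal D$ is of interest, one can finish from (2.2) using nothing but $E(X_i-\theta_i)^2=\theta_i$. For $\delta\in\mathcal D$ we have $|\delta_i-X_i|\le c$. By the triangle inequality in $L^2$, $R(\theta,\delta)\ge p(1-c/\sqrt T)^2$ whenever all $\theta_i>T>c^2$. For $M>pT$, such points make up a translate of $\{S\le M-pT\}$ inside $\{S\le M\}$. Hence

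$$s\ge r(Q_{0,M},\delta)\ge p\,(1-c/\sqrt T)^2\,(1-pT/M)^p .$$

Now let $M\to\infty$ and then $T\to\infty$.

## 3. The class $\mathcal D$ and the form of the restricted-risk Bayes rules

We begin with the known risk formula for $\mathcal D$, in two forms; compare Clevenson and Zidek (1975) and Stoltenberg and Hjort (2019).

**Lemma 2.** Let $\delta\in\mathcal D$ and $g(z)=z\phi(z)/(z+p-1)$. Then

$$R(\theta,\delta)=p+E_\theta\,\frac{\phi(Z+1)\{\phi(Z+1)-2(Z+p-S)\}}{Z+p},\tag{3.1}$$

$$R(\theta,\delta)=p-E_\theta\Big[\frac{\phi(Z+1)\{c-\phi(Z+1)\}}{Z+p}+2\{g(Z+1)-g(Z)\}\Big].\tag{3.2}$$

**Proof:** With $f(z)=\phi(z)/(z+p-1)$,

$$L(\theta,\delta(X))-L(\theta,X)=\{f(Z)^2-2f(Z)\}\sum_iX_i^2/\theta_i+2g(Z).$$

Shifting the index of summation gives $E[X_iu(X)]=\theta_iE[u(X+e_i)]$, where $e_i$ is the $i$th unit vector (Hudson (1978)). So the first term on the right has the same mean as $\phi(Z+1)^2/(Z+p)-2\phi(Z+1)$, and $E[g(Z)]=S\,E[f(Z+1)]$. This proves (3.1). For (3.2), keep $E[g(Z)]$ and substitute $\phi(Z+1)=g(Z+1)+(p-1)f(Z+1)$ in the linear term. ∎

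**Remark 3.** The function $g$ is bounded and non-decreasing. Hence the bracket in (3.2) is non-negative, so $R\le p$ on $\mathcal D$. The bracket also tends to $0$ as $Z\to\infty$. Since $Z$ is Poisson with mean $S$, it follows that $R\to p$ as $S\to\infty$.

This yields the variant mentioned in the Introduction, which assumes only that for all large $K$ some weak limit of members of $\mathcal L$ is concentrated on $\{S\ge K\}$. In that case $\sup_{q\in\mathcal L}q(S>K-1)=1$ by the portmanteau theorem. Therefore $s\ge\inf_{S>K-1}R(\theta,\delta)\to p$, and (2.1) again holds on $\mathcal D$.

We next minimize the Bayes risk. Let $\pi_0$ be any prior on $\Theta$, and let $P(z)>0$ be the marginal probability that $Z=z$. For $z\ge1$ define

$$\phi_0(z)=z+p-1-E(S\mid Z=z-1)=z+p-1-\frac{zP(z)}{P(z-1)},\tag{3.3}$$

the second expression being the formula of Robbins (1956).

**Theorem 2.** If $\phi_0$ is non-decreasing, then the unique restricted-risk Bayes rule in $\mathcal D$ is given by

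$$\phi^*(z)=\min\{c,\max\{0,\phi_0(z)\}\},\qquad z\ge1.$$

**Proof:** Since $E_\theta[S/(Z+1)]=1-e^{-S}\le1$, the integrand in (3.1) is integrable under the joint law of $(\theta,Z)$. Conditioning on $Z$ gives

$$r(\pi_0,\delta)=p+\sum_{z\ge1}\frac{P(z-1)}{z+p-1}\,\phi(z)\{\phi(z)-2\phi_0(z)\}.$$

Over $0\le\phi(z)\le c$, each term is minimized only at $\phi^*(z)$, and $\phi^*$ is non-decreasing. The value at $z=0$ does not affect the estimator and may be set to $0$. ∎

The following examples recover the rules in Theorems 3 to 7 of DasGupta and Bose. The monotone likelihood ratio (MLR) arguments in Examples 3 and 4 are condensed from their Lemmas 3 and 4. Throughout, $n=z+p-1$.

**Example 1.** For a point mass with coordinate sum $S_0$, we have $\phi_0(z)=n-S_0$, which is increasing. When $S_0>p$, the truncation at $0$ is needed for the rule to lie in $\mathcal D$. It is omitted in their Theorem 6.

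**Example 2.** If $S$ is Gamma with shape $\beta$ and rate $\lambda$, then $\phi_0(z)=n-(z-1+\beta)/(1+\lambda)$, which is increasing. Independent Gamma priors with shape $\alpha$ and rate $\lambda$ correspond to $\beta=p\alpha$.

**Example 3.** Let $\pi_0$ have density $h(S)$. Given $Z=z-1$, the density of $S$ is proportional to $u^{n-1}e^{-u}h(u)$, an MLR family in $n$. Suppose $h$ is continuously differentiable, decreasing and log-concave, and hence bounded. Integration by parts gives

$$\phi_0(z)=E[-Sh'(S)/h(S)\mid Z=z-1].$$

Since $-uh'(u)/h(u)$ is non-decreasing where $h>0$, so is $\phi_0$.

**Example 4.** Let instead $h(u)=\int_0^\infty e^{-\lambda u}w(\lambda)\,d\lambda$, and write $w(\lambda)\,d\lambda=v(t)\,dt$ with $t=\lambda/(1+\lambda)$. Suppose $v$ is positive and differentiable, and $\ell(t)=tv'(t)/v(t)$ is non-increasing. Evaluating the Gamma integrals gives

$$\phi_0(z)=n\int_0^1t(1-t)^nv(t)\,dt\Big/\int_0^1(1-t)^nv(t)\,dt .$$

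This is the mean of the density proportional to $(1-y/n)^nv(y/n)$ on $(0,n)$. Its logarithmic derivative, $\ell(y/n)/y-(1-y/n)^{-1}$, increases with $n$, as does the right endpoint of its support. The family is therefore MLR, and $\phi_0$ is non-decreasing.

**Remark 4.** Suppose $\pi_0$ has density $h(S)$. Given $X=x$, the vector $\theta/S$ is Dirichlet$(x_1+1,\ldots,x_p+1)$ and independent of $S$. Hence $E(\theta_i^{-1}\mid x)=n/\{x_iE(S\mid Z=z-1)\}$ when $x_i\ge1$. For $z\ge1$, the posterior expected loss of $\delta\in\mathcal D$ is then a convex quadratic in $\phi(z)$ with vertex $\phi_0(z)$. So in Examples 3 and 4, and for exponential priors, $\phi^*$ also minimizes the posterior expected loss over $\mathcal D$ at every $x$.
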